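\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spl}{\textsf{SparseLinearReg}}
\newcommand{\bcs}{\textsf{1bCSbinary}}
\newcommand{\logreg}{\textsf{LogisticRegression}}

\title{An Elementary Proof of Exact Recovery of Sparse Binary Vectors\\ from Generalized Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mazumdar and Sangwan (2025) that a $k$-sparse binary vector can be recovered exactly from generalized linear measurements by picking the $k$ columns of a Gaussian sensing matrix that correlate best with the output. Their proof goes through sub-exponential norms and Bernstein's inequality. We replace these tools by one fact from calculus: the second derivative of $e^{-t^2}$ is at most $1$. This proves the full theorem, with an exponentially small probability of error and explicit constants. The same argument gives recovery when the outputs have only four moments.
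\end{abstract}

\section{Introduction}\label{sec:intro}
Support recovery is a basic question in sparse regression and compressed sensing, and binary signals are its cleanest instance. Let $\x\in\{0,1\}^n$ be an unknown vector with support $\cS$ of size $k$, where $1\le k<n$. Let $\A\in\mathbb{R}^{m\times n}$ have iid $\cN(0,1)$ entries and rows $\A_1,\dots,\A_m$. In the model of \emph{generalized linear measurements} (GLMs), we are given $\A$ and $\y=(y_1,\dots,y_m)$, where the pairs $(\A_i,y_i)$ are independent and
\begin{equation}\label{eq:glm}
\E[y_i\mid \A_i]=g(\A_i^T\x)
\end{equation}
for some function $g$. The task is to find $\cS$, with a probability of error that vanishes as $n\to\infty$, uniformly in $\x$.

Three examples are studied in \cite{MS}. With independent noise $z_i\sim\cN(0,\sigma^2)$, sparse linear regression (\spl) has $y_i=\A_i^T\x+z_i$, and noisy one bit compressed sensing (\bcs) has $y_i=\mathsf{sign}(\A_i^T\x+z_i)$. Logistic regression (\logreg) has $y_i\in\{-1,1\}$ and $g(t)=\tanh(\beta t/2)$ for a parameter $\beta>0$. The recovery guarantees for all three come from the main theorem of that paper \cite[Theorem~1]{MS}, which covers every GLM with subgaussian outputs.

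\paragraph{Our contributions.}
\begin{itemize}
\item We give a simpler proof of this theorem (Theorem~\ref{thm:main}). It uses Gaussian integration by parts, Taylor's formula, and the inequalities of Cauchy--Schwarz and Markov.
\item The proof gives explicit constants, in general and for the three examples (Corollary~\ref{cor:models}).
\item Its main estimate needs only a fourth moment of the outputs. Hence it also handles heavy-tailed outputs, to which Bernstein's inequality does not apply (Theorem~\ref{thm:four}).
\end{itemize}
The lower bounds and the maximum likelihood analysis in \cite{MS} are separate results, which we do not revisit.

\subsection{Discussion of results and related works}
\paragraph{Proofs through Bernstein's inequality.}
The algorithm is the linear estimator of \cite{PVY} followed by a selection of the $k$ largest coordinates. For linear measurements, such a rule was analyzed earlier in \cite{FRG}. The proof in \cite{MS} compares each index in $\cS$ with each index outside $\cS$, and computes the mean difference of their scores by Stein's lemma. We keep these two steps. That proof then shows that the summands are sub-exponential, centers them, and invokes Bernstein's inequality. Neykov, Liu and Cai \cite[Proposition~2.6]{NLC} also use Bernstein's inequality, for a thresholded version of the algorithm. This is the part that we remove (see Appendix~\ref{app:compare}).

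\paragraph{Proofs under additional assumptions.}
For outputs in $\{-1,1\}$, Hoeffding's inequality can replace Bernstein's; see, e.g., \cite{Shen}. If the entire conditional law of $y_i$ depends only on $\A_i^T\x$, then the scores off the support are exactly Gaussian given $\y$. Recovery under a fourth moment assumption is proved for such models in \cite[Proposition~2.4]{NLC}. Neither approach covers \eqref{eq:glm}, which constrains only the conditional mean. For instance, \eqref{eq:glm} allows $y_i=\A_i^T\x+\varepsilon_iA_{i,j'}$ with $j'\notin\cS$ and independent uniform signs $\varepsilon_i$.

\paragraph{Self-normalization and multiplier inequalities.}
Our proof subtracts a quadratic term in the exponent of a Chernoff bound, a standard device for self-normalized sums \cite{PKL}. The inequality \eqref{eq:taylor} that makes this work is a pointwise relative of the textbook bound on the moment generating function of a subgaussian variable \cite[Proposition~2.5.2]{Ver}. Setting aside a single event that depends only on $\y$ is also done in \cite{NLC,Men}. Mendelson's multiplier inequalities \cite[Theorems~1.2 and~1.6]{Men} allow arbitrary dependence between $y_i$ and $\A_i$ and need only $q>2$ moments, but their proofs use chaining or estimates on order statistics. Thus the order of the sample complexity in Theorem~\ref{thm:four} is not new. Our contribution there, too, is the short proof.

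\paragraph{Notation.}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The subgaussian norm is $\|y\|_{\psi_2}=\inf\{K>0:\E e^{y^2/K^2}\le 2\}$. We write
\[
\mu=\E[g'(\A_i^T\x)],
\]
which does not depend on $i$ because $\A_i^T\x\sim\cN(0,k)$. As is implicit in \cite{MS}, we take $g$ to be locally absolutely continuous with $\E|g'(\A_i^T\x)|<\infty$, and we exclude the case that $\y=0$ almost surely. The outputs need not be identically distributed.

\paragraph{Organization.}
Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves the two theorems, and Section~\ref{sec:conclusion} concludes. The three examples are worked out in Appendix~\ref{app:proofs}, and Appendix~\ref{app:compare} compares our proof with the original one.

\section{Main results}\label{sec:main}
\subsection{Algorithm}\label{sec:alg}
Algorithm~\ref{alg:1} gives each column of $\A$ a score, namely its inner product with $\y$, and keeps the $k$ best columns.

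\begin{algorithm}[h]
\caption{Top-$k$ correlated indices \cite{MS}}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input:} $\A$, $\y$ and $k$
\STATE Compute $l_j=\sum_{i=1}^m y_iA_{i,j}$ for every $j\in[n]$.
\STATE \textbf{Return:} the set $\widehat{\cS}$ of indices of the $k$ largest $l_j$, with ties broken arbitrarily
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity for GLMs; {\cite[Theorem~1]{MS}} with explicit constants]\label{thm:main}
Let $L>0$, and suppose that $\mu\ge L\|y_i\|_{\psi_2}$ for all $i\in[m]$. Then
\[
\PP(\widehat{\cS}\ne\cS)\le 2k(n-k)\,e^{-mL^2/32}.
\]
In particular, the probability of error is at most $2/(n-1)$ whenever
\begin{equation}\label{eq:m}
m\ge\frac{64}{\min\{L,L^2\}}\bigl(\log k+\log(n-k)\bigr).
\end{equation}
\end{theorem}

The idea of the proof is as follows. The difference of two scores is a multiple of $\sum_i y_iw_i$, where $w_i$ is Gaussian and depends on $y_i$. A direct Chernoff bound involves $e^{-2\lambda y_iw_i}$, whose mean may be infinite unless $\lambda$ is small. We use $e^{-2\lambda y_iw_i-\lambda^2y_i^2}$ in its place. Completing the square shows that this is at most $e^{w_i^2}$, whatever the value of $y_i$. The extra terms in the exponents add up to $-\lambda^2\|\y\|^2$. This quantity is the same for all pairs of columns, so it has to be controlled only once.

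The theorem gives \cite[Corollaries~2--4]{MS} in the following form, proved in Appendix~\ref{app:proofs}.

\begin{corollary}[Sample complexity for the three examples]\label{cor:models}
Algorithm~\ref{alg:1} errs with probability at most $2/(n-1)$ if $m\ge 64L^{-2}\log(k(n-k))$, where
\[
L^{-2}=\begin{cases}
\frac83(k+\sigma^2)&\text{for \spl},\\[3pt]
\frac{\pi}{2\log 2}(k+\sigma^2)&\text{for \bcs},\\[3pt]
\frac{2}{\log 2}(k+2/\beta^2)&\text{for \logreg}.
\end{cases}
\]
\end{corollary}

\subsection{Outputs with four moments}\label{sec:four}
For heavy-tailed outputs, only the bound on $\|\y\|^2$ has to change.

\begin{theorem}[Sample complexity under a fourth moment]\label{thm:four}
Let $L>0$, and suppose that $\mu\ge L(\E y_i^4)^{1/4}$ for all $i\in[m]$. Then
\[
\PP(\widehat{\cS}\ne\cS)\le\frac1m+k(n-k)\,e^{-mL^2/64}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
We use Gaussian integration by parts \cite[Lemma~1]{Stein}: if $Z\sim\cN(0,1)$ and $f$ is locally absolutely continuous with $\E|f'(Z)|<\infty$, then $\E[Zf(Z)]=\E f'(Z)$.

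\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second derivative of $e^{-t^2}$ is $(4t^2-2)e^{-t^2}$, whose maximum is $4e^{-3/2}<1$. Taylor's formula therefore gives $e^{-(w+s)^2}\le(1-2sw)e^{-w^2}+s^2/2$, that is,
\begin{equation}\label{eq:taylor}
e^{-2sw-s^2}\le 1-2sw+\tfrac12s^2e^{w^2}\qquad\text{for all }s,w\in\mathbb{R}.
\end{equation}

Multiplying $\y$ by $L/\mu>0$ preserves the order of the scores, so we may assume that $\mu=L$ and $\E e^{y_i^2}\le2$. The exponential series then shows that $\E y_i^2\le1$ and $\E y_i^4\le2$. By \eqref{eq:glm} and integration by parts in the variable $A_{i,j}$,
\begin{equation}\label{eq:mean}
\E[y_iA_{i,j}]=\E[g(\A_i^T\x)A_{i,j}]=Lx_j .
\end{equation}

Fix $j\in\cS$ and $j'\notin\cS$. Put $w_i=(A_{i,j}-A_{i,j'})/4\sim\cN(0,1/8)$ and $\lambda=L/8$. Then
\[
\E\,e^{-2\lambda y_iw_i-\lambda^2y_i^2}
\stackrel{(a)}{\le}1-\frac{\lambda L}{2}+\frac{\lambda^2}{2}\,\E\bigl[y_i^2e^{w_i^2}\bigr]
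\stackrel{(b)}{\le}1-4\lambda^2+\lambda^2\le e^{-3\lambda^2},
\]
where $(a)$ is \eqref{eq:taylor} at $s=\lambda y_i$ combined with \eqref{eq:mean}, and $(b)$ is Cauchy--Schwarz with $\E y_i^4\le2$ and $\E e^{2w_i^2}=\sqrt2$. If $l_j\le l_{j'}$ and $\|\y\|^2\le m$, then $\sum_iy_iw_i\le0$, and the product of these $m$ independent exponentials is at least $e^{-m\lambda^2}$. By Markov's inequality, this has probability at most $e^{-2m\lambda^2}=e^{-mL^2/32}$. An error requires $l_j\le l_{j'}$ for one of the $k(n-k)$ pairs $(j,j')$, so
\begin{equation}\label{eq:union}
\PP(\widehat{\cS}\ne\cS)\le\PP(\|\y\|^2>m)+k(n-k)\,e^{-mL^2/32}.
\end{equation}

Finally, $\PP(\|\y\|^2>m)\le e^{-m}\,\E e^{\|\y\|^2}\le(2/e)^m$. This is at most $e^{-mL^2/32}$, because \eqref{eq:mean} and Cauchy--Schwarz give $L\le1$. The first claim follows. Under \eqref{eq:m}, the bound is at most $2/(k(n-k))\le2/(n-1)$.
\end{proof}

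\begin{proof}[Proof of Theorem~\ref{thm:four}]
Multiply $\y$ by $L/(\sqrt2\mu)$. Then $\E y_i^4\le1/4$, and \eqref{eq:mean} holds with $L/\sqrt2$ in place of $L$. The only bound on the outputs used in passing from \eqref{eq:mean} to \eqref{eq:union} was $\E y_i^4\le2$, so \eqref{eq:union} also holds with $L/\sqrt2$ in place of $L$. Since $\|\y\|^2$ has mean at most $m/2$ and variance at most $m/4$, Chebyshev's inequality gives $\PP(\|\y\|^2>m)\le1/m$.
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}
The recovery theorem of \cite{MS} follows from a second order Taylor bound for the Gaussian function and two applications of Markov's inequality. Beyond the fourth moment, the tails of the outputs enter only through the term $\PP(\|\y\|^2>m)$ in \eqref{eq:union}. We chose the constants to keep the arithmetic easy. It would be interesting to know whether an equally short argument can locate the exact threshold of Algorithm~\ref{alg:1} under assumption \eqref{eq:glm}.

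\appendix
\section{Proofs}\label{app:proofs}
\subsection{Missing proofs from Section~\ref{sec:alg}}
\begin{proof}[Proof of Corollary~\ref{cor:models}]
In each case we check that $\mu\ge L\|y_i\|_{\psi_2}$. Directly from the definition, $\|y\|_{\psi_2}^2=1/\log2$ if $y\in\{-1,1\}$, and $\|y\|_{\psi_2}^2=8v/3$ if $y\sim\cN(0,v)$.

For \spl, we have $\mu=1$ and $y_i\sim\cN(0,k+\sigma^2)$.

For \bcs, let $u_i=\A_i^T\x+z_i\sim\cN(0,k+\sigma^2)$. Since $A_{i,j}$ and $u_i$ are jointly Gaussian, $\E[A_{i,j}\mid u_i]=x_ju_i/(k+\sigma^2)$. Hence
\[
\E[y_iA_{i,j}]=\frac{\E|u_i|}{k+\sigma^2}\,x_j=\mu x_j
\qquad\text{with}\qquad
\mu=\sqrt{\frac{2}{\pi(k+\sigma^2)}}.
\]
The proof of Theorem~\ref{thm:main} uses $g$ only to obtain this identity, so the case $\sigma=0$, in which $g$ is discontinuous, is covered too.

For \logreg, we follow the computation in \cite{MS}. With $T\sim\cN(0,k)$, the inequality $\cosh t\le e^{t^2/2}$ gives
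\[
\mu=\frac\beta2\,\E\bigl[\cosh^{-2}(\beta T/2)\bigr]\ge\frac\beta2\,\E e^{-\beta^2T^2/4}=\frac{1}{\sqrt{2k+4/\beta^2}}.\qedhere
\]
\end{proof}

\section{Comparison with \cite{MS}}\label{app:compare}
Both proofs use a union bound over pairs of columns and the mean identity \eqref{eq:mean}. To bound the probability that one pair is misordered, \cite{MS} imports four results from \cite{Ver}:
\begin{enumerate}
\item the bound on the subgaussian norm of a Gaussian variable (Example~2.5.8);
\item the bound on the sub-exponential norm of a product of subgaussian variables (Lemma~2.7.7);
\item the centering inequality for the sub-exponential norm (Exercise~2.7.10);
\item Bernstein's inequality (Theorem~2.8.1), which in turn rests on the equivalence of the characterizations of sub-exponential variables (Proposition~2.7.1).
\end{enumerate}
In Section~\ref{sec:proofs}, the first item becomes the integral $\E e^{2w_i^2}=\sqrt2$. The other three are replaced by \eqref{eq:taylor}, Cauchy--Schwarz and Markov's inequality, at the price of a one-line bound on $\|\y\|^2$. Nothing is centered and no sub-exponential norm appears. Since \eqref{eq:taylor} holds for every $s$, there is no admissible range of $\lambda$ to check and no second tail regime.

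The argument is also not a proof of Bernstein's inequality written out in a special case. Any such proof needs $\E e^{-\lambda y_iw_i}<\infty$ for some $\lambda>0$. For linear measurements with independent Student noise having five degrees of freedom, this expectation is infinite for every $\lambda>0$, yet the derivation of \eqref{eq:union} goes through unchanged.

\end{document}
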